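\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title{Moratorium and lifetime laws for the irreversible shallow lake with a patient manager}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic shallow lake problem when the noise $\sigma$ and the discount rate $\rho$ vanish together, with $\frac{\sigma^2}{2}\ln\frac1\rho\to\la\in[0,\infty]$. The lake is assumed irreversible, with one optimal steady state on each side of its point of no return, the clean one being the better. Apart from one borderline case, we find the limit of the normalised value function, the limit of the optimal policy and the Arrhenius exponents. For $\la>0$ the optimal load is exponentially small on a whole interval of states. In an explicit range of $\la$, the mean lifetime of the clean lake is asymptotic to an explicit multiple of $1/(\sigma^2\rho)$. In that range the fluctuations of the clean lake have size $\sigma^{4/3}$ and follow an Airy law. We also determine exactly when the limits $\sigma\to0$ and $\rho\to0$ of the normalised value of a clean lake commute.
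\end{abstract}

\section{Introduction}

The phosphorus content of a shallow lake that receives a load $u(t)>0$ is commonly described by the equation
\begin{equation}\label{dyn}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)\,dB_t,\qquad x(0)=x .
\end{equation}
Here $b>0$ is the rate of loss, $B$ is a Brownian motion, and the sigmoid function $r$ accounts for recycling from the sediment. The standard example is $r(x)=x^2/(1+x^2)$. The lake is called \emph{irreversible} if $r(x)>bx$ for some $x$, see \cite{CLB}. Such a lake has a point of no return, beyond which no reduction of the load can clean it in the absence of noise.

The manager weighs the gain from loading against the damage from pollution. With a weight $c>0$ and a discount rate $\rho>0$, the value function is
\begin{equation}\label{value}
V(x)=\sup_{u}\EE_x\left[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt\right].
\end{equation}

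The deterministic problem and its Skiba points are analysed in \cite{MXZ,Wag}. For $\sigma>0$, formal small-noise expansions appear in \cite{GKW}, and $V$ is characterised through its Hamilton--Jacobi--Bellman (HJB) equation in \cite{KLS,KL1}. Koutsimpela and Loulakis \cite{KL2} prove that an optimal control exists. They also observe that the optimally managed lake moves in a potential which depends on the noise, and they establish an Arrhenius law for it. With $\eps=\sigma^2/2$, the mean transition time is $e^{(h+o(1))/\eps}$, where $h$ is a barrier of the \emph{deterministic} optimal dynamics. Their law is for fixed $\rho$. It rests on a bound for $V'$, uniform in $\sigma$, which is proved when $r(x)<bx$ for all $x>0$ \cite[Lemma 5.1]{KL2}.

For fixed $\rho$, a transition out of a steady state occurs long after the planning horizon $1/\rho$, so the manager has almost no reason to prevent it. This suggests the question that we answer here. \emph{How long does an irreversible lake stay clean if its manager is patient enough to care about the transition?} We let $\eps,\rho\to0$ with $\eps\ln(1/\rho)\to\la$. The barrier then becomes a decision of the manager. The gradient bound is no longer available: we shall see that $V'$ is exponentially large when $\la>0$.

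Joint limits of discount and viscosity have recently been studied for coercive Hamiltonians \cite{WZ,MNT,VDV}. There the limit of $\rho V$ does not depend on the scaling, and the issue is which corrector is selected. Small-noise ergodic control is treated in \cite{ABB,KD}; in \cite{ABB} the optimal invariant law is asymptotically Gaussian near the selected equilibria. In our problem the control pushes in one direction only, and the limit of $\rho V$ itself depends on $\la$. Metastability on exponential time scales, with coefficients that depend on the solution, was studied for quasilinear parabolic equations in \cite{FK,IS}. Discontinuity of the long-run value under a vanishing perturbation is familiar from finite Markov decision processes \cite{BF}. We know of no earlier result on the optimal policy or the transition times of the lake in the present regime.

In this paper we assume that the steady-state welfare has a single peak on each side of the point of no return, and that the clean peak is the higher one (Assumption \ref{asm}). The answer involves three explicit constants $\la_0$, $D$ and $L$. The manager essentially stops loading on an interval around the point of no return, across which the potential of the unloaded lake has a barrier of height $\nu=\min\{\la,D,L\}$. If $\nu>\la_0$, the lake is held at the edge of this moratorium, strictly below the best deterministic steady state. In that case, if the minimum defining $\nu$ is attained only once, the mean lifetime $T$ of the clean lake obeys
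\[
T\sim\frac{K_1}{\eps\rho},\qquad
T\sim K_2\,\frac{\ln(1/\eps)}{\eps}\,e^{D/\eps},\qquad\text{or}\qquad
\ln T=\frac L\eps-\frac{K_3+o(1)}{\eps^{1/3}},
\]
according as $\nu=\la$, $\nu=D$ or $\nu=L$. The constants $K_i>0$ are explicit.

We treat the HJB equation as a slow--fast system in which the state plays the role of time. Two classical mechanisms appear: the entry--exit relation \cite{DS}, and the delayed passage through a fold, with its Airy function and its exponent $2/3$ \cite{MR,KS}. These ideas are borrowed, but we prove all that we need about them.

\section{The setting and the main results}

\subsection{The limit policy}

Admissible controls are as in \cite{KL2}. They are positive, adapted and locally integrable, they satisfy $\EE\int_0^\infty e^{-\rho t}\ln u\,dt<\infty$, and \eqref{dyn} has a unique strong solution for them. We use the variable $y=\ln x$ and set
\[
\beta(y)=b-r(e^y)e^{-y},\qquad g(y)=y-ce^{2y},\qquad \phi=g+\ln\beta ,
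\]
with $\phi=-\infty$ where $\beta\le0$. Thus $\phi(y)=\ln(bx-r(x))-cx^2$ is the rate of welfare obtained by holding the noiseless lake at $x$. Let $U$ be a primitive of $\beta$. It is the potential of the unloaded lake.

\begin{asm}\label{asm}
\begin{enumerate}[(i)]
\item $r\in C^2([0,\infty))$ is nondecreasing, $r(0)=0$ and $r'(0)<b$. As $x\to\infty$, $r(x)$ has a finite limit $a$, $x(a-r(x))$ has a finite limit, and $r'(x)\to0$.
\item $\beta$ has exactly two zeros $y_u<y_e$, and both are simple.
\item $\phi$ has exactly one critical point $y_-$ in $(-\infty,y_u)$ and exactly one critical point $y_+$ in $(y_e,\infty)$. The values $\phi_\pm=\phi(y_\pm)$ satisfy $\phi_->\phi_+$.
\end{enumerate}
\end{asm}

The point of no return is $x_u=e^{y_u}$, and $x_e=e^{y_e}$ is the eutrophic equilibrium of the unloaded lake. The standard recycling rate satisfies Assumption \ref{asm} for every $b<1/2$ and every $c$ above a threshold, see Section \ref{appl}.

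We rely on the following known facts, valid under Assumption \ref{asm}(i) for $0<\sigma^2<\rho+2b$. The function $V\in C^2([0,\infty))$ solves
\begin{equation}\label{hjb}
\rho V=(r(x)-bx)V'-\ln(-V')-1-cx^2+\eps x^2V'',\qquad \eps=\sigma^2/2,
\end{equation}
and the feedback $u^*=-1/V'$ is optimal \cite[Proposition 4.2 and Theorem 3]{KL2}. Moreover, $\sup V'<0$ and $\rho V(0)\le\ln\frac{b+\rho}{\sqrt{2ec}}$ \cite[Propositions 2 and 3]{KL1}. Put
\[
W(y)=\rho V(e^y),\qquad p(y)=-e^yV'(e^y)>0,
\]
so that $1/p=u^*/x$. The logarithm of the optimally managed lake solves
\begin{equation}\label{opt}
dY_t=-F_\eps'(Y_t)\,dt+\sqrt{2\eps}\,dB_t,\qquad F_\eps'=\beta+\eps-\frac1p,\quad F_\eps(y_u)=0 .
\end{equation}
All limits are taken along an arbitrary sequence of parameters such that
\begin{equation}\label{regime}
\eps\to0,\qquad\rho\to0,\qquad\eps\ln(1/\rho)\to\la\in[0,\infty].
\end{equation}

For $\mu\ge0$, let $z(\mu)\le y_u$ be the solution of $U(y_u)-U(z)=\mu$, and let
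\[
\Phi(\mu)=\max_{y\le z(\mu)}\phi(y).
\]
This is the best welfare available behind a barrier of height $\mu$. Define
\[
\la_0=U(y_u)-U(y_-),\qquad D=U(y_u)-U(y_e).
\]
The function $\Phi$ equals $\phi_-$ on $[0,\la_0]$ and then decreases strictly to $-\infty$. Hence there is a unique $L>\la_0$ with $\Phi(L)=\phi_+$. We set
\begin{equation}\label{nu}
\nu=\min\{\la,D,L\}.
\end{equation}
For $\mu\le D$, let $w(\mu)\in[y_u,y_e]$ be the solution of $U(y_u)-U(w)=\mu$. Let $Q_\mu$ equal $U-U(z(\mu))$ on $[z(\mu),w(\mu)]$ and zero elsewhere.

To describe the policy, consider the strictly convex function of $q>0$
\[
k(y,q)=\beta(y)q-\ln q-1+g(y),
\]
whose infimum is $\phi(y)$. For $A>\phi(y)$, the equation $k(y,q)=A$ has a smallest root $q_1(y,A)$. If $\beta(y)>0$, it has exactly one more root $q_2(y,A)$, and $q_1<1/\beta<q_2$. Let $\hat y=\min\{y_-,z(\nu)\}$. When $D\ne\min\{\la,L\}$, let
\[
(\check y,\Lambda)=
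\begin{cases}(y_+,\phi_+)&\text{if }\nu<D,\\ (y_e,\Phi(D))&\text{if }D<\min\{\la,L\},\end{cases}
\]
and
\begin{equation}\label{v0}
v_0(y)=\begin{cases}
1/q_1(y,\Phi(\nu)),& y<\hat y,\\
1/q_2(y,\phi_-),& \hat y<y<z(\nu),\\
0,& z(\nu)<y<w(\nu),\\
1/q_1(y,\phi_+),& w(\nu)<y<\check y,\\
1/q_2(y,\Lambda),& y>\check y .
\end{cases}
\end{equation}
Some of these intervals may be empty.

\begin{thm}\label{policy}
Let Assumption \ref{asm} and \eqref{regime} hold. Then:
\begin{enumerate}[(i)]
\item $\eps\ln p\to Q_\nu$ locally uniformly on $\RR$.
\item $W\to\Phi(\nu)$ locally uniformly on $(-\infty,y_u)$.
\item Suppose that $D\ne\min\{\la,L\}$. Then $W\to\Lambda$ locally uniformly on $(y_u,\infty)$, and $1/p\to v_0$ pointwise on the intervals in \eqref{v0}. Moreover, $F_\eps$ converges locally uniformly to $F_0(y)=\int_{y_u}^y(\beta-v_0)$, a double well with minima at $\hat y$ and $\check y$ and a local maximum at $y_u$.
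\end{enumerate}
\end{thm}

Part (i) is the moratorium: the optimal load is exponentially small between $z(\nu)$ and $w(\nu)$. For $\la>0$ this interval extends past the point of no return.

The two iterated limits correspond to $\la=0$ and $\la=\infty$, so a diagonal argument turns part (ii) into the following statement.

\begin{clr}\label{commute}
Under Assumption \ref{asm}, for $0<x<x_u$,
\[
\lim_{\rho\to0}\lim_{\sigma\to0}\rho V(x)=\phi_-,\qquad
\lim_{\sigma\to0}\lim_{\rho\to0}\rho V(x)=\max\{\Phi(D),\phi_+\},
\]
where each inner limit may be read as either an upper or a lower limit. The two values agree if and only if $U(y_-)\le U(y_e)$.
\end{clr}

\subsection{The lifetime of the clean lake}

Let $\tau_e$ and $\hat\tau$ be the hitting times of $y_e$ and $\hat y$ by the process \eqref{opt}.

\begin{thm}\label{arrh}
Let Assumption \ref{asm} and \eqref{regime} hold, with $D\neq\min\{\la,L\}$. For $y<y_u$,
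\[
\eps\ln\EE_y[\tau_e]\to F_0(y_u)-F_0(\hat y)=
\begin{cases}\nu,&\nu\ge\la_0,\\ \la_0-\int_{y_-}^{z(\nu)}v_0,&\nu<\la_0.\end{cases}
\]
For $y>y_u$ we have $\eps\ln\EE_y[\hat\tau]\to F_0(y_u)-F_0(\check y)$, which equals $D$ if $\nu=D$.
\end{thm}

When $\nu>\la_0$, a higher barrier costs welfare, at the marginal price
\[
\alpha=-\Phi'(\nu)=\frac{\phi'(z(\nu))}{\beta(z(\nu))}>0,
\]
and we can go beyond the exponential scale. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{thm}\label{sharp}
Let Assumption \ref{asm} and \eqref{regime} hold, and let $y<y_u$.
\begin{enumerate}[(i)]
\item If $\la_0<\la<\min\{D,L\}$, then
\[
\EE_y[\tau_e]\sim\frac{\Phi(\la)-\phi_+}{\alpha}\cdot\frac1{\eps\rho}.
\]
\item If $\la_0<D<\min\{\la,L\}$, then
\[
\EE_y[\tau_e]\sim\frac{\pi\,x_u}{\alpha\,x_e\sqrt{|\beta'(y_u)|\,\beta'(y_e)}}\cdot\frac{\ln(1/\eps)}{\eps}\;e^{D/\eps}.
\]
\item If $L<\min\{\la,D\}$, then
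\[
\ln\EE_y[\tau_e]=\frac L\eps-a_1\Big(\frac2{\alpha\eps}\Big)^{1/3}+o(\eps^{-1/3}).
\]
\end{enumerate}
\end{thm}

\begin{rmk}
In (i) the lifetime is tied to the planning horizon, which it exceeds by a factor of order $1/\eps$. In (ii) the two wells of $F_0$ have equal depth, as in Maxwell's rule, and further patience has no effect to leading order. In (iii) the clean lake is given up long before the horizon, although $\phi_->\phi_+$.
\end{rmk}

\begin{thm}\label{airy}
Assume the hypotheses of case (i) or (ii) of Theorem \ref{sharp}. Put
\[
\nu_\eps=\min\{\eps\ln(1/\rho),D\},\qquad \ell=\frac1{\beta(z(\nu))}\Big(\frac{2\eps^2}{\alpha}\Big)^{1/3}.
\]
Then, for $0<x<x_u$,
\[
\rho V(x)=\Phi(\nu_\eps)-a_1(2\alpha^2\eps^2)^{1/3}+o(\eps^{2/3}).
\]
If $Y$ has the invariant law of \eqref{opt} conditioned on $(-\infty,y_u)$, then the law of $(z(\nu_\eps)-Y)/\ell$ converges in total variation to the law with density
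\[
\Ai(t-a_1)^2/\Ai'(-a_1)^2,\qquad t>0 .
\]
In case (ii) the invariant probability of $(y_u,\infty)$ is $O(\eps)$, so the conditioning may be dropped.
\end{thm}

The limit density is the stationary density of the Ferrari--Spohn diffusion \cite{FS}. The edge of the moratorium plays the role of the hard wall.

Section \ref{frame} collects the estimates on which the proofs are built. Theorems \ref{policy} and \ref{arrh} are proved in Section \ref{limit}, and Theorems \ref{sharp} and \ref{airy} in Section \ref{fine}. Section \ref{appl} treats the standard recycling rate.

\section{Framework}\label{frame}

Throughout, $\eps$ and $\rho$ are small. The letters $C$ and $c_0$ denote positive constants independent of them, and bounds are understood to be uniform in them. The functions $\beta$ and $\beta'$ are bounded, $\beta(-\infty)=b-r'(0)>0$, $\beta'(-\infty)=0$ and $\beta(+\infty)=b$.

Equation \eqref{hjb} becomes the system
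\begin{equation}\label{sys}
\eps p'=k(y,p)+\eps p-W,\qquad W'=-\rho p .
\end{equation}
For fixed parameters, $V'$ is bounded near $0$ and $\sup V'<0$, so
\begin{equation}\label{ends}
p(-\infty)=0,\qquad p(+\infty)=+\infty .
\end{equation}
We shall also write the first equation of \eqref{sys} as
\begin{equation}\label{logp}
\eps(\ln p)'=\beta+\eps-\frac Np,\qquad N:=\ln p+1+W-g .
\end{equation}

\begin{lemma}\label{apriori}
\begin{enumerate}[(i)]
\item $-C(1+\rho e^{2y})\le W(y)\le C$. In particular, $W-g\to\infty$ as $|y|\to\infty$, uniformly in $\eps$ and $\rho$.
\item $1/p$ is locally bounded on $\RR$.
\item There is $R$ such that $p\le1/(\|\beta\|_\infty+2)$ and $F_\eps'\le-1$ on $(-\infty,-R]$, while $F'_\eps\ge b/4$ on $[R,\infty)$.
\item $p$ is locally bounded on $(y_e,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound follows from $W\le\rho V(0)$. For $u\equiv1$ and $\sigma^2\le b/2$, It\^o's formula gives $\frac d{dt}\EE x^2(t)\le C-b\,\EE x^2(t)$. Hence $\EE x^2(t)\le x^2e^{-bt}+C$, and the lower bound follows from \eqref{value}.

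(ii) On a compact interval there is $c_0$ such that $\eps p'\ge1$ wherever $p\le c_0$. So $p\ge c_0$, except possibly within distance $c_0\eps$ of the left endpoint.

(iii) Fix $q>0$. By (i) and \eqref{sys}, $p'(y)<0$ whenever $p(y)=q$ and $|y|$ is large. With \eqref{ends} this gives $p\le q$ on $(-\infty,-R]$ and $p\ge q$ on $[R,\infty)$, for some $R=R(q)$. Take $q=1/(\|\beta\|_\infty+2)$ on the left. Take $q=4/b$ on the right, where we may assume $\beta\ge b/2$.

(iv) Let $y_0>y_e$. On $[y_0,\infty)$ the function $\beta$ is bounded away from zero and $W\le C$. So there is $M$ such that $\eps p'\ge c_0p$ wherever $p\ge Me^{2y}$ and $y\ge y_0$. For small $\eps$, the inequality $p\geq Me^{2y}$ therefore persists once it holds, and then $p$ grows at least like $e^{c_0y/\eps}$. Since $W'=-\rho p$, this contradicts (i).
\end{proof}

For $M\ge1$ define
\[
P_M=\frac1{\max\{\beta,1/M\}},\qquad \phi_M=g-\ln P_M=\max\{\phi,\,g-\ln M\}.
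\]
The function $P_M\le M$ is Lipschitz, and $k(y,P_M)\le\phi_M$. Since $g$ is bounded above, a strict inequality $\sup_I\phi<A$ on a set $I$ implies $\sup_I\phi_M<A$ for all large $M$. We enlarge $R$, once and for all, so that $-R<z(L)$ and $W\ge\phi_1+1\geq\phi_M+1$ for $|y|\ge R$. Note that $p\le P_M$ on $(-\infty,-R]$.

The next two lemmas say that $p$ is trapped where $W>\phi$ and escapes where $W<\phi$.

\begin{lemma}\label{trap}
For each $M\ge1$ there is $C_M$ with the following property, for small $\eps,\rho$. If $-R\le y_1<y_2\le\infty$ and
\[
p(y_1)\le P_M(y_1),\qquad W(y_1)\ge\sup_{[y_1,y_2)}\phi_M+C_M(\eps+\rho),
\]
then $p\le P_M$ on $[y_1,y_2)$. In particular, the two hypotheses cannot both hold with $y_2=\infty$.
\end{lemma}

\begin{proof}
Suppose that $p\le P_M$ on $[y_1,\bar y]$, with equality at $\bar y<y_2$. If $\bar y\le R$, then $W(\bar y)\ge W(y_1)-2RM\rho$. Otherwise $W(\bar y)\ge\phi_M(\bar y)+1$. In both cases, for $C_M$ large and $\eps$ small,
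\[
\eps p'(\bar y)\le\phi_M(\bar y)+\eps M-W(\bar y)<-\eps\operatorname{Lip}(P_M).
\]
So $p<P_M$ immediately to the right of $\bar y$, and $p$ cannot cross $P_M$. The last assertion follows from \eqref{ends}.
\end{proof}

\begin{lemma}\label{escape}
Let $\beta>0$ on the compact interval $I=[y_1,y_2]$, where $y_1<y_2$.
\begin{enumerate}[(i)]
\item There is $\bar q\geq1$ such that, if $p(y)\ge\bar q$ for some $y\in I$, then $p(y_2)\ge e^{c_0(y_2-y)/\eps}$.
\item If $W\le\phi-\delta$ on $I$ for a fixed $\delta>0$, then $1+p(y_2)\ge e^{c_0/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $\bar q$ we have $k(y,q)-W(y)\ge c_0q$ for $y\in I$ and $q\ge\bar q$, which gives (i). In (ii) we also have $k(y,q)-W(y)\ge\delta$ for all $q$. Hence $\eps p'\ge c_0(1+p)$ on $I$.
\end{proof}

\begin{rmk}
Suppose that Assumption \ref{asm}(i) holds, but $r(x)<bx$ for all $x>0$. The proof of Lemma \ref{apriori}(iv) then bounds $p$ locally on all of $\RR$. So every limit point of $W$ is a constant, and Lemmas \ref{trap} and \ref{escape} show that it is $\max\phi$, for every $\la$. Irreversibility is therefore responsible both for the moratorium and for the dependence of the limit value on $\la$.
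\end{rmk}

\section{The limit policy and the Arrhenius Law}\label{limit}

\subsection{Proof of Theorem \ref{policy}}

We pass to subsequences freely, since the asserted limits do not depend on them.

\smallskip\noindent\emph{Step 1: the exponential profile.} By \eqref{logp} and Lemma \ref{apriori}, the functions $\eps\ln p$ are locally equi-Lipschitz and tend to zero at $-R$. So they converge locally uniformly to a function $Q$. By the same lemma, $Q\ge0$, and $Q=0$ on $(-\infty,-R]\cup[y_e,\infty)$. By \eqref{logp}, $Q'=\beta$ on $\{Q>0\}$.

A component of $\{Q>0\}$ is thus a bounded interval in $(-\infty,y_e)$, and $U$ takes equal values at its endpoints and larger values inside. It must contain $y_u$, the only local maximum of $U$. Hence $Q=Q_\kappa$ for some $\kappa\in[0,D]$. The integral of $\rho p=-W'$ over a neighbourhood of $y_u$ is bounded, so also $\kappa\le\la$.

\smallskip\noindent\emph{Step 2: $p$ is locally bounded outside $[z(\kappa),w(\kappa)]$.} On $(-\infty,z(\kappa))$ this follows from Lemma \ref{escape}(i), because $Q=0$ there. On $(y_e,\infty)$ it is Lemma \ref{apriori}(iv). This is all that is needed if $\kappa=D$.

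Let $\kappa<D$. Choose $M$ with $\sup g-\ln M\le W-1$ on $[y_u,y_e+1]$, and then $y_0\in(y_e,y_e+1)$ with $P_M=M$ on $[y_u,y_0]$. Let $w(\kappa)<y'<y''<y_e$. If $p>M$ on $[y',y'']$ along a subsequence, then $N>0$ there, and \eqref{logp} gives $Q(y'')-Q(y')\le\int_{y'}^{y''}\beta<0$. This is false. So $p\le M$ at some point of $[y',y'']$, and Lemma \ref{trap} gives $p\le M$ on $[y'',y_0)$.

\smallskip\noindent\emph{Step 3: the limit of $W$.} We have $\rho p\to0$ locally uniformly on $\RR\setminus\{y_u\}$. For $\la>0$ this holds because $Q_\kappa<\la$ there. For $\la=0$ we have $\kappa=0$, and it follows from Step 2. If $\kappa<\la$, the convergence is locally uniform on all of $\RR$. Therefore $W$ converges locally uniformly to a constant $A_-$ on $(-\infty,y_u)$ and to a constant $A_+$ on $(y_u,\infty)$, and
\begin{equation}\label{A1}
A_-\ge A_+,\quad\text{with equality if }\kappa<\la .
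\end{equation}

\smallskip\noindent\emph{Step 4: identification of $\kappa$ and $A_\pm$.} Since $Q=0$ on $(-\infty,z(\kappa)]$ and on $[y_e,\infty)$, Lemma \ref{escape}(ii) gives $A_-\ge\Phi(\kappa)$ and $A_+\ge\phi_+$.

Suppose that $A_->\Phi(\kappa)$, and apply Lemma \ref{trap} with $y_1=-R$ and $M$ large. If $\kappa>0$, we may take $y_2$ slightly larger than $z(\kappa)$, which contradicts $Q>0$ to the right of $z(\kappa)$. If $\kappa=0$, then $\Phi(\kappa)=\max\phi$ and we may take $y_2=\infty$, which is impossible.

If $\kappa<D$, then $p(y_e)\le M=P_M(y_e)$ for large $M$, by Step 2. Lemma \ref{trap} with $y_1=y_e$ and $y_2=\infty$ then excludes $A_+>\phi_+$. We have shown that
\begin{equation}\label{A2}
A_-=\Phi(\kappa);\qquad A_+\ge\phi_+,\quad\text{with equality if }\kappa<D .
\end{equation}
By \eqref{A1} and \eqref{A2}, $\Phi(\kappa)\ge\phi_+$, that is, $\kappa\le L$. If $\kappa<\min\{\la,D\}$, the same relations give $\Phi(\kappa)=\phi_+$, that is, $\kappa=L$. Hence $\kappa=\nu$. This proves (i), (ii) and the first claim of (iii).

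\smallskip\noindent\emph{Step 5: the policy.} On the third interval of \eqref{v0} the claim follows from (i). Let $I$ be a compact subinterval of one of the other four, let $A$ be the limit of $W$ on $I$, and take $M$ large. On $I$ we have $A>\phi_M$, the functions $p$ and $1/p$ are bounded, and
\[
\eps p'=k(y,p)-A+o(1).
\]

In the first and fourth cases, $p\le P_M$ on $I$. Indeed, in the first case we start Lemma \ref{trap} at $-R$. In the fourth we start it at a point of $(w(\nu),y_e)$ to the left of $I$, using Step 2. Now $k(y,\cdot)-A$ is positive on $(0,q_1)$ and negative on $(q_1,P_M]$. Fix an interior point $\bar y$ of $I$ and $\delta>0$. On a small fixed neighbourhood of $\bar y$, the function $p$ moves towards $q_1(\bar y,A)$ with speed at least $c_0/\eps$ whenever $|p-q_1(\bar y,A)|\ge\delta$. Hence $p(\bar y)\to q_1(\bar y,A)$.

In the second and fifth cases, $A>\sup_{[\min I,\infty)}\phi$. The last assertion of Lemma \ref{trap} then gives $p>P_M=1/\beta$ on $I$. Here $k(y,\cdot)-A$ is negative on $[1/\beta,q_2)$ and positive on $(q_2,\infty)$. The same argument, with $y$ decreasing, gives $p(\bar y)\to q_2(\bar y,A)$.

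Lemma \ref{apriori}(ii) and bounded convergence now give $F_\eps\to F_0$ locally uniformly. The shape of $F_0$ follows from $1/q_1>\beta$ and $1/q_2<\beta$. \qed

\subsection{Proof of Theorem \ref{arrh}}

Given Theorem \ref{policy}, this is the Laplace argument of \cite[Theorem 4]{KL2}. By Lemma \ref{apriori}(iii), the diffusion \eqref{opt} is positive recurrent, with invariant density proportional to $e^{-F_\eps/\eps}$, and
\begin{equation}\label{mean}
\EE_y[\tau_e]=\frac1\eps\int_y^{y_e}\int_{-\infty}^{s}e^{(F_\eps(s)-F_\eps(t))/\eps}\,dt\,ds .
\end{equation}
For $R'>\max\{R,|y|\}$, the same lemma gives $\int_{-\infty}^{-R'}e^{-F_\eps/\eps}\le\eps e^{-F_\eps(-R')/\eps}$. On $[-R',y_e]$ the convergence $F_\eps\to F_0$ is uniform. So $\eps\ln\EE_y[\tau_e]$ tends to the maximum of $F_0(s)-F_0(t)$ over the domain of integration, which is $F_0(y_u)-F_0(\hat y)$. Its value is read off from \eqref{v0}. For $\hat\tau$ the domain is $\{\hat y\le s\le y,\ t\ge s\}$, and we use the bound on $[R,\infty)$ instead. \qed

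\section{Sharp estimates}\label{fine}

In this section $\nu>\la_0$ and $D\ne\min\{\la,L\}$, as is true in all three cases of Theorem \ref{sharp}. Write $z=z(\nu)=\hat y$, $\beta_z=\beta(z)$ and $\gamma=\phi'(z)=\alpha\beta_z$. Fix $z'\in(z,y_-)$. On $(-\infty,z']$ both $\beta$ and $\phi'$ are bounded below by positive constants. There $(\phi-W)'=\phi'+\rho p\ge c_0$, and $W\to\phi(z)$. So $\phi-W$ has a unique zero $\zeta$ in $(-\infty,z']$, and $\zeta\to z$.

Where $\beta>0$, put $\theta=\beta p$. With $G(\theta)=\theta-1-\ln\theta$ we have $k(y,p)=G(\theta)+\phi$, and \eqref{sys} gives
\begin{equation}\label{theta}
\eps\theta'=\beta\big(G(\theta)+\phi-W\big)+\eps(1+\beta'/\beta)\theta .
\end{equation}
Let $\ell=\beta_z^{-1}(2\eps^2/\alpha)^{1/3}$, and set
\[
m=e^{-(F_\eps-F_\eps(\zeta))/\eps},\qquad Z=\int_{-\infty}^{y_u}m .
\]

\subsection{The edge of the moratorium}

\begin{lemma}\label{layer}
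\begin{enumerate}[(i)]
\item $\theta(\zeta+\ell s)\to1$ for every $s<a_1$.
\item For fixed $M\ge2$, the first point $\xi_M$ at which $\theta=M$ satisfies $\xi_M=\zeta+a_1\ell+o(\ell)$, and $\theta$ is increasing on $[\xi_M,z']$.
\item As functions of $s$,
\[
m(\zeta+\ell s)\mathbf 1_{\{\zeta+\ell s<y_u\}}\to\frac{\Ai(-s)^2}{\Ai(0)^2}\mathbf 1_{\{s<a_1\}}\quad\text{in }L^1(\RR).
\]
In particular, $Z/\ell$ has a positive finite limit.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=2\eps/(\beta_z\ell)$, so that $\eta^2=2\gamma\ell\gg\eps$. Define $\omega$ by $\theta(\zeta+\ell s)=1+\eta\,\omega(s)$. Then \eqref{theta} reads
\begin{equation}\label{omega}
\omega'=\frac\beta{\beta_z}\left(\frac{2G(1+\eta\omega)}{\eta^2}+\frac{\phi-W}{\gamma\ell}\right)+O(\eta)(1+\eta\omega).
\end{equation}
Since $\rho p\to0$ uniformly near $z$, the right side tends to $\omega^2+s$, locally uniformly in $(s,\omega)$.

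\emph{To the left of $\zeta$.} Here $\phi-W\le-c_0(\zeta-y)$. By \eqref{theta}, there is a constant $S$ such that $\theta'<0$ at all points $y\le\zeta-S\eps$ where $\theta=1$, and at all points $y\le\zeta-S\ell$ where $\theta=1-\eta$. For the latter we use $G(1-\eta)\le\eta^2$. As $\theta(-\infty)=0$, we get
\begin{equation}\label{left}
\omega(s)\le0\quad\text{for }s\le-S\eps/\ell,\qquad\omega(s)\le-1\quad\text{for }s\le-S .
\end{equation}
Next, $G(\theta)\ge(\theta-1)^2/2$ for $\theta\le1$. So on bounded intervals $\omega'\ge\omega^2/2-C$ wherever $\omega\le0$. A very negative value of $\omega$ would therefore force a blow-up within unit distance to its left. Thus $\omega$ is locally bounded below.

\emph{The Airy function.} It follows that subsequences of $\omega$ converge, locally uniformly on $(-\infty,0)$, to nonpositive solutions of $\omega_0'=\omega_0^2+s$. For such a solution, $\psi=\exp(-\int\omega_0)$ is positive and nondecreasing, and $\psi''=-s\psi$. Being bounded at $-\infty$, $\psi$ is a multiple of $\Ai(-s)$. By continuous dependence for \eqref{omega},
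\[
\omega(s)\to\omega_0(s)=\frac{\Ai'(-s)}{\Ai(-s)}\quad\text{locally uniformly on }(-\infty,a_1).
\]
This proves (i). Note that $\omega_0(s)\to+\infty$ as $s\uparrow a_1$.

\emph{To the right of $\zeta$.} The function $G(\theta)/\theta$ increases for $\theta>1$, so $G(\theta)/\theta\ge c_0\eta^2\gg\eps$ for $\theta\ge1+\eta$. By \eqref{theta},
\begin{equation}\label{right}
\eps\theta'\ge c_0G(\theta)\quad\text{at all points of }[\zeta,z']\text{ where }\theta\ge1+\eta .
\end{equation}
Given $\Omega>1$, choose $s_1\in(a_1-1/\Omega,a_1)$ with $\omega_0(s_1)>\Omega$. Then $\theta<M$ up to $\zeta+\ell s_1$, and $\theta$ increases on $[\zeta+\ell s_1,z']$. By \eqref{right},
\[
0\le\xi_M-\zeta-\ell s_1\le C\eps\int_{1+\eta\Omega}^M\frac{d\theta}{G(\theta)}\le\frac{C\ell}{\Omega}+O(\eps).
\]
Letting $\Omega\to\infty$ proves (ii).

\emph{The density.} Since $F_\eps'=\beta(1-1/\theta)+\eps$,
\[
\frac d{ds}\ln m(\zeta+\ell s)=-\frac{2\beta}{\beta_z}\,\frac{\omega}{1+\eta\omega}-\ell .
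\]
This gives the convergence in (iii) locally uniformly on $(-\infty,a_1)$. By \eqref{left}, the derivative is at least $c_0$ for $s\le-S$. It is at most $-c_0$ from $s_1$ until $\zeta+\ell s=z'$, because $\omega\ge1$ there. So the integral over the latter range is at most $C\Ai(-s_1)^2+o(1)$, which is small when $s_1$ is close to $a_1$. Finally, $m\le e^{-c_0/\eps}$ on $[z',y_u]$ by Theorem \ref{policy}(iii). This proves (iii).
\end{proof}

\begin{lemma}\label{flux}
Uniformly on compact subsets of $(z,w(\nu))$,
\begin{equation}\label{mp}
mp=(\alpha+o(1))Z,\qquad \ln p=\frac{U-U(\xi_2)}{\eps}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{sys} gives $\eps p''=F_\eps'p'+\beta'p+g'+\rho p$, that is,
\[
(\eps mp')'=m\,(\beta'p+g'+\rho p).
\]
Both $m$ and $p'$ vanish at $-\infty$. Fix $M\ge2$ and integrate up to $\xi_M$. On this range $\theta\le M$, so the last bracket is bounded. At $\zeta+\ell s$ with $s<a_1$, it tends to $\beta'(z)/\beta_z+g'(z)=\gamma$. By Lemma \ref{layer},
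\[
\eps\,m(\xi_M)p'(\xi_M)=(\gamma+o(1))Z .
\]
On the other hand, $p(\xi_M)\to M/\beta_z$, and $\eps p'(\xi_M)\to G(M)$ by \eqref{sys}. Hence
\begin{equation}\label{atxi}
\frac{m(\xi_M)p(\xi_M)}{Z}\to\alpha\,\frac M{G(M)} .
\end{equation}

By \eqref{opt} and \eqref{logp},
\begin{equation}\label{logmp}
\eps(\ln mp)'=-\frac{N-1}{p}.
\end{equation}
On $[\xi_M,z']$ we have $p\ge c_0M$ and $\eps p'\ge G(\theta)\ge c_0p$, with $c_0$ independent of $M$. On compact subsets of $[z',w(\nu))$ the function $p$ is exponentially large. So, for $y$ in a compact subset of $(z,w(\nu))$,
\begin{equation}\label{small}
\frac1\eps\int_{\xi_M}^y\frac{1+|N|}{p}\le C\int_{c_0M}^\infty\frac{1+|\ln q|}{q^2}\,dq+o(1)\le C\,\frac{\ln M}M+o(1).
\end{equation}
The first claim follows from \eqref{atxi}--\eqref{small} on letting $M\to\infty$. The second follows from \eqref{logp} and \eqref{small} with $M=2$.
\end{proof}

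The next result expresses the lifetime as the welfare lost in a collapse divided by $\alpha\eps$.

\begin{propos}\label{loss}
Let $y<y_u$, and let $J=[y_u-\delta,y_u+\delta]$, $\delta>0$, be contained in $(\max\{y,z\},w(\nu))$. Put $\Delta=V(x_ue^{-\delta})-V(x_ue^{\delta})=\int_Jp$. Then
\begin{equation}\label{life}
\EE_y[\tau_e]\sim\frac{\Delta}{\alpha\eps},\qquad
\Delta\sim p(y_u)\sqrt{\frac{2\pi\eps}{|\beta'(y_u)|}} .
\end{equation}
\end{propos}

\begin{proof}
On $J$ the quotient $N/p$ is exponentially small. By \eqref{logp},
\[
p(s)=(1+o(1))\,p(y_u)\,e^{(U(s)-U(y_u))/\eps+s-y_u}
\]
uniformly on $J$. Laplace's method gives the second relation. In particular, $\eps\ln\Delta\to\nu$.

On $J$ we also have $F_0>F_0(z)$, so $m$ is exponentially small, and $\int_{-\infty}^sm\sim Z$ uniformly for $s\in J$. By \eqref{mp}, the part of \eqref{mean} with $s\in J$ equals
\[
\frac{1+o(1)}\eps\int_J\frac Z{m(s)}\,ds=\frac{1+o(1)}{\alpha\eps}\int_Jp .
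\]
On the rest of the domain in \eqref{mean}, the supremum of $F_0(s)-F_0(t)$ is smaller than $\nu$. By the argument for Theorem \ref{arrh}, that part is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

(i) By Theorem \ref{policy}, $\rho\Delta\to\Phi(\la)-\phi_+>0$. The claim follows from \eqref{life}.

\smallskip
(ii) Here $\Lambda=\Phi(D)>\phi_+$. Choose $M$ so large that $\sup_{[y_u,\infty)}\phi_M<\Lambda$ and $\ln M+W-g\ge1$ on $[y_u,y_e+1]$. Choose $y_0\in(y_e,y_e+1)$ with $P_M=M$ on $[y_u,y_0]$. The last assertion of Lemma \ref{trap} gives $p>M$ on this interval, and so
\begin{equation}\label{N2}
N\ge2\quad\text{on }[y_u,y_0].
\end{equation}
Let $\mathcal E(t)=e^{(U(t)-U(y_e))/\eps+t-y_e}$. By \eqref{logp}, $\eps(p/\mathcal E)'=-N/\mathcal E$. Hence
\begin{equation}\label{integral}
\frac{p(t)}{\mathcal E(t)}=\frac1\eps\int_t^{y_0}\frac N{\mathcal E}+\frac{p(y_0)}{\mathcal E(y_0)},\qquad t\in[y_u,y_0].
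\end{equation}
The last term tends to zero by Lemma \ref{apriori}(iv).

Put $\Gamma=p(y_u)/\mathcal E(y_u)$ and $t=y_e+\sqrt\eps\,s$. On $[y_u,y_0]$ we have
\[
c_0s^2-C\le\ln\mathcal E\le C(1+s^2).
\]
By \eqref{N2} and \eqref{integral}, $\Gamma\ge c_0\eps^{-1/2}$, and $\sqrt\eps\,p(t)$ is bounded away from zero for each fixed $s$. The same relations give $p\le\Gamma\mathcal E$, so that
\[
N\le\ln\Gamma+C(1+s^2).
\]
Inserting this in \eqref{integral} at $t=y_u$, we find $\Gamma\le C\eps^{-1/2}\ln\Gamma$. Hence $\ln\Gamma\sim\frac12\ln(1/\eps)$. Consequently $N/\ln(1/\eps)$ tends to $1/2$ for each $s$ and is dominated by $C(1+s^2)$. Dominated convergence in \eqref{integral} yields
\begin{equation}\label{pyu}
p(y_u)=\Gamma\,\frac{x_u}{x_e}\,e^{D/\eps},\qquad
\Gamma\sim\frac12\ln(1/\eps)\sqrt{\frac{2\pi}{\eps\beta'(y_e)}} .
\end{equation}
The claim follows from \eqref{life}.

\smallskip
(iii) Since $\nu<\la$, both $\rho$ and the oscillation of $W$ on any compact set are exponentially small. We show that on compact sets
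\begin{equation}\label{Wplus}
W=\phi_++O(\eps^{3/4}).
\end{equation}
As $\nu<D$, Step 2 in the proof of Theorem \ref{policy} gives $p(y_e)\le P_M(y_e)$ for large $M$. For large $M$ we also have $\sup_{[y_e,\infty)}\phi_M=\phi_+$. So Lemma \ref{trap} gives $W(y_e)\le\phi_++C\eps$.

Suppose now that $W(y_+)\le\phi_+-\eps^{3/4}$. On $[y_+,y_++\sqrt\eps]$ we have $\phi\ge\phi_+-C\eps$ and $W\le W(y_+)$, and $\theta$ is bounded. So \eqref{theta} gives $\eps\theta'\ge c_0\big((\theta-1)^2+\eps^{3/4}\big)$ there. Therefore
\[
\sqrt\eps\le C\eps\int_\RR\frac{d\theta}{(\theta-1)^2+\eps^{3/4}}\le C\eps^{5/8},
\]
which is false for small $\eps$. This proves \eqref{Wplus}.

Since $\phi(\zeta)=W(\zeta)$ and $\phi(z)=\phi_+$, it follows that $\zeta=z+o(\ell)$. By Lemma \ref{layer}(ii), $\xi_2=z+a_1\ell+o(\ell)$. By \eqref{mp},
\[
\ln p(y_u)=\frac L\eps-(a_1+o(1))\frac{\beta_z\ell}{\eps},\qquad\text{where}\quad
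\frac{\beta_z\ell}\eps=\Big(\frac2{\alpha\eps}\Big)^{1/3}.
\]
The claim follows from \eqref{life}. \qed

\subsection{Proof of Theorem \ref{airy}}

In both cases
\[
\eps\ln p(y_u)=\nu_\eps+O(\eps\ln(1/\eps)).
\]
In case (i) this follows from \eqref{life}, because $\rho\Delta$ has a positive limit. In case (ii) it follows from \eqref{pyu}. Comparing with \eqref{mp}, we get $\xi_2=z(\nu_\eps)+o(\ell)$. By Lemma \ref{layer}(ii),
\begin{equation}\label{zeta}
\zeta=z(\nu_\eps)-a_1\ell+o(\ell).
\end{equation}
Thus
\[
W(\zeta)=\phi(\zeta)=\Phi(\nu_\eps)-a_1\gamma\ell+o(\ell),\qquad\gamma\ell=(2\alpha^2\eps^2)^{1/3}.
\]
On compact subsets of $(-\infty,y_u)$ the function $\rho p$ is exponentially small. So the same expansion holds for $W(y)$ at each $y<y_u$.

The convergence in total variation follows from Lemma \ref{layer}(iii), from \eqref{zeta}, and from the continuity of translations in $L^1$. The normalisation is $\int_{-a_1}^\infty\Ai^2=\Ai'(-a_1)^2$.

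In case (ii), \eqref{logmp} and \eqref{N2} give $\eps(mp)'\le-m$ on $[y_u,y_0]$. Hence, by \eqref{mp},
\[
\int_{y_u}^{y_0}m\le\eps\,m(y_u)p(y_u)=O(\eps Z).
\]
On $[y_0,\infty)$ we have $F_0\ge F_0(y_0)>F_0(y_e)=F_0(z)$. With Lemma \ref{apriori}(iii), this shows that $\int_{y_0}^\infty m$ is exponentially small. \qed

\section{Application to the standard recycling rate}\label{appl}

Let $r(x)=x^2/(1+x^2)$ and $0<b<1/2$. Then
\[
h(x):=bx-r(x)=\frac{bx(x-x_u)(x-x_e)}{1+x^2},\qquad
x_u=\frac{1-\sqrt{1-4b^2}}{2b},\quad x_e=\frac1{x_u},
\]
so parts (i) and (ii) of Assumption \ref{asm} hold. Moreover,
\[
(\ln h)''=-\frac1{x^2}-\frac1{(x-x_u)^2}-\frac1{(x-x_e)^2}+\frac{2(x^2-1)}{(1+x^2)^2}.
\]
The last term is negative for $x<x_u<1$. For $x>x_e$ it is less than $2/x^2<x^{-2}+(x-x_u)^{-2}$. Hence $\ln h-cx^2$ is strictly concave on $(0,x_u)$ and on $(x_e,\infty)$, and it has exactly one critical point in each. The difference $\phi_--\phi_+$ increases strictly from $-\infty$ to $+\infty$ as $c$ runs over $(0,\infty)$. So part (iii) holds exactly when $c$ exceeds a threshold depending on $b$.

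In the original variable $U=b\ln x-\arctan x$, and all the constants can be evaluated from elementary functions. For $b=1/3$ one finds $x_u\approx0.382$, $x_e\approx2.618$ and $D\approx0.199$.

With $c=1$ we have $\la_0\approx0.072$ and $L\approx2.6$. Theorem \ref{sharp}(i) applies for $\la_0<\la<D$, and Theorem \ref{sharp}(ii) for $\la>D$. The best deterministic steady state is $e^{y_-}\approx0.171$. For $\la>D$, however, the invariant law of the lake concentrates at $e^{z(D)}\approx0.093$ as the noise vanishes.

With $c=0.18$ we have $\la_0\approx0.07$ and $L\approx0.12<D$. Theorem \ref{sharp}(i) applies for $\la_0<\la<L$, and Theorem \ref{sharp}(iii) for $\la>L$. In both examples $\la_0<D$, so the two limits in Corollary \ref{commute} differ.

\end{document}
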